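# The Approximability of Quadratic Pruning under FLOP and Sparsity Budgets, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based pruning minimizes a quadratic model of the loss under budgets on nonzero weights (NNZ) and floating-point operations (FLOPs). We determine, up to absolute constants, how well this can be done in polynomial time in the worst case. Fix a bound $\kappa$ on the condition number and a number of budgets. The best pruned network may use a fraction $\alpha_k\le 1/2$ of the dense network's $k$-th resource, and the algorithm may use a fraction $\beta_k\in[\alpha_k,1)$. Put $q_k=1-\beta_k$ and $q_*=\max_k q_k$. Unless NP = RP, the best achievable ratio $R\ge1$ between their excess losses is

$$\Theta\left(\max\left\{1,\ \kappa\max_k\frac{\alpha_k}{\beta_k}\min\Big\{q_k,\ \frac{q_*^3}{1+\ln(q_*/q_k)}\Big\}\right\}\right).$$

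For one budget the dependence on the pruned fraction is cubic, and a second budget can make it linear. There are FLOP and NNZ budgets that each admit ratios arbitrarily close to 1, but together force a ratio of order $\kappa^{2/3}$. Budgets beyond the second change the worst case only by a constant factor.

## 1 INTRODUCTION

A deployed neural network is limited by both memory and inference time. Second-order pruning addresses these limits by replacing the training loss with a quadratic model and searching for a sparse minimizer (Hassibi and Stork, 1992; Singh and Alistarh, 2020; Benbaki et al., 2023). The FALCON framework of Meng et al. (2024) imposes an NNZ budget and a FLOP budget together. It runs a discrete first-order (DFO) method whose projection step is an integer linear program, and it bounds the error of that step. This leaves open how close any efficient method can come to the optimum of the quadratic problem, and whether the second budget makes the problem harder.

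Existing theory mostly concerns a single cardinality constraint. Hard thresholding matches the best $S$-sparse loss with $O(\kappa^2S)$ nonzeros (Jain et al., 2014), and adaptive regularization does so with $O(\kappa S)$ (Axiotis and Sviridenko, 2021). These results need only a restricted condition number. Lin et al. (2026) show that the exponent of $\kappa$ cannot be lowered, assuming the Small-Set Expansion Hypothesis. Earlier hardness results do not involve $\kappa$ (Natarajan, 1995; Foster et al., 2015).

In pruning, however, $S$ is a constant fraction of the weights. A bound of $\kappa S$ then allows the dense network as soon as $\kappa$ is moderately large. Bounds with an additive excess of nonzeros are available when the Hessian has small rank (Askari et al., 2022; Yi and Li, 2026).

In this paper we find the trade-off between loss and budgets for any fixed number of resources, provided that the competitor uses at most half of each.

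**Contributions** Our results are as follows.

- We give one formula for the optimal polynomial-time ratio, with upper and lower bounds that differ by an absolute constant (Theorem 2.1). The lower bound assumes NP ≠ RP and holds for NNZ and FLOP budgets with only three distinct FLOP costs.
- We show that a single DFO step from the solution of a convex relaxation has a global guarantee. Its loss bound is optimal up to a constant whenever some $\beta_k\le1/2$.
- When all budgets are loose, we obtain a polynomially better bound by adding correlated Gaussian noise to the weights before pruning.
- We prove that a second budget can obstruct this improvement. The reduction sums sparse variables at many scales, which prevents a solution from confining its noise to a small part of the network.

All results are worst-case statements about the quadratic model for unstructured pruning, in terms of its global condition number.

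## 2 PROBLEM FORMULATION

**The quadratic model** Given trained weights $\bar w\in\mathbb R^p$, a gradient estimate $g$, a Hessian estimate $H\succeq0$ and a ridge coefficient $\mu>0$, FALCON minimizes

$$g^\top(w-\bar w)+\tfrac12(w-\bar w)^\top(H+\mu I)(w-\bar w).$$

Subtracting the unconstrained minimum and rescaling gives the *excess loss*

$$\Delta(w)=(w-v)^\top M(w-v),\qquad I\preceq M\preceq\kappa I. \tag{1}$$

Here $M=I+H/\mu$ and $v=\bar w-(H+\mu I)^{-1}g$. We take (1), with rational data, as the input.

**Budgets** There are $d$ resources. Resource $k$ has a cost vector $c^k\in\mathbb R^p_{\ge0}$ with $\sum_ic^k_i=1$, and a network uses the fraction $c^k(w)=\sum_ic_i^k\mathbf 1_{w_i\ne0}$ of it. NNZ corresponds to $c_i=1/p$. FLOPs correspond to $c_i=f_i/\sum_jf_j$, where $f_i$ is the FLOP cost of weight $i$.

**Pruning goal** Fix rational parameters $\kappa>1$, $0<\alpha_k\le1/2$ and $\alpha_k\le\beta_k<1$. Let

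$$\mathrm{OPT}=\min\{\Delta(w):\ c^k(w)\le\alpha_k\ \text{for all }k\}.$$

An algorithm has *ratio* $R$ if, on every input and with probability at least $2/3$, it returns $w$ with

$$c^k(w)\le\beta_k\ \text{for all }k,\qquad \Delta(w)\le R\cdot\mathrm{OPT}.$$

Let $R^*$ be the infimum of the ratios $R\ge1$ of randomized polynomial-time algorithms. The polynomial may depend on $d,\kappa,\alpha,\beta$ and $R$. Define

$$q_k=1-\beta_k,\qquad q_*=\max_kq_k,\qquad \ell_k=1+\ln(q_*/q_k),$$

$$\Psi=\max_k\frac{\alpha_k}{\beta_k}\min\Big\{q_k,\frac{q_*^3}{\ell_k}\Big\},\qquad \bar\Psi=\max_k\frac{\alpha_k}{\beta_k}\,q_k .$$

Since $\ell_k\le q_*/q_k$, we have

$$q_*^2\,\bar\Psi\le\Psi\le\bar\Psi. \tag{2}$$

**Theorem 2.1.** *There are absolute constants $c_0,C_0>0$ such that, for all parameters as above,*

$$R^*\le\max\{1,C_0\kappa\Psi\},$$

*and, unless NP = RP,*

$$R^*\ge\max\{1,c_0\kappa\Psi\}.$$

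*The lower bound holds even if resource 1 is NNZ and each other resource has positive costs with at most three distinct values.*

**Corollary 2.2.** *Assume NP ≠ RP.*

1. *For one budget, $R^*=\Theta(\max\{1,\kappa(\alpha/\beta)(1-\beta)^3\})$. If $\kappa\alpha\ge1$, the supremum of the pruned fractions $1-\beta$ for which $R^*=1$ is $\Theta((\kappa\alpha)^{-1/3})$.*
2. *If some $\beta_k\le1/2$, then $R^*=\Theta(\max\{1,\kappa\bar\Psi\})$.*
3. *Let $R_k^*$ be the optimal ratio for budget $k$ alone. Then $R^*=O(\kappa^{2/3})\max_kR_k^*$. For every $\kappa$ there are NNZ and FLOP budgets with $R_1^*=R_2^*=1$ and $R^*=\Theta(\kappa^{2/3})$.*
4. *For $d\ge2$, $R^*$ is within an absolute constant of the largest optimal ratio for two of the budgets.*

The proofs are in the appendices.

**A motivating example** The following intuition explains the exponents. Zeroing a fraction $q$ of weights that all equal 1 causes a mean squared change of $q$. Now suppose we first add unit Gaussian noise along flat directions of $M$. About a fraction $q$ of the weights then lie within $O(q)$ of zero, and zeroing those causes a change of only $O(q^3)$.

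The same noise also disturbs the weights that another budget needs to remove. If that budget removes a fraction $q_*$, the cost is about $q_*^3$ times the noise variance. The formula for $\Psi$ balances these two effects.

## 3 ONE DFO STEP FROM A CONVEX RELAXATION

### 3.1 The Algorithm

We start from the perspective relaxation, which is standard in sparse regression (Pilanci et al., 2015; Xie and Deng, 2020):

$$\min_{m\in\mathbb R^p,\ z\in[0,1]^p}\ \Gamma(m,z):=\Delta(m)+\sum_im_i^2\Big(\frac1{z_i}-1\Big)\quad\text{s.t.}\quad c^k\cdot z\le\alpha_k\ \ \forall k. \tag{3}$$

If $z_i=0$, we require $m_i=0$ and the term vanishes. The problem is convex because $M\succeq I$. For $b\ge1$, let $\Phi_b(x)=bx/(1+(b-1)x)$. This map multiplies the odds $x/(1-x)$ by $b$.

> **Algorithm 1: relax, then take one DFO step**
>
> 1. Solve (3) to obtain $(m,z)$.
> 2. Set $y=m-M(m-v)/\kappa$.
> 3. Find an optimal vertex $x$ of $\max\{\sum_iy_i^2x_i:\ x\in[0,1]^p,\ c^k\cdot x\le\Phi_b(\alpha_k)\ \forall k\}$.
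> 4. Return $w_i=y_i\mathbf 1_{x_i>0}$.

For NNZ and FLOPs, step 3 is the relaxed linear program of Meng et al. (2024).

### 3.2 Theoretical Results

**Proposition 3.1.** *Algorithm 1 returns $w$ with $\Delta(w)\le\max\{1,\kappa/b\}\,\mathrm{OPT}$. Apart from at most $d$ weights, $w$ uses at most a fraction $\Phi_b(\alpha_k)$ of each resource $k$.*

Enumerating the choices for a constant number of weights removes the $d$ extra weights.

**Corollary 3.2.** *For all parameters, $R^*\le\max\{1,8\kappa\bar\Psi\}$.*

By (2), this gives the upper bound of Theorem 2.1 when $q_*$ is at least a constant.

## 4 PRUNING AFTER A GAUSSIAN PERTURBATION

### 4.1 A Semidefinite Relaxation

To find cheap noise we use second moments, as in Dong et al. (2015). Let $B$ be a guess slightly above OPT. A *state* is a triple $(m,Y,z)$ such that, with $\Sigma=Y-mm^\top$,

$$\Sigma\succeq0,\quad z\in[0,1]^p,\quad m_i^2\le z_iY_{ii},\quad c^k\cdot z\le\alpha_k,\quad \Delta(m)+\langle M,\Sigma\rangle\le B. \tag{4}$$

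The last constraint is linear in $(m,Y)$. The states therefore form a compact convex set with a semidefinite representation.

One sample of the noise must satisfy all budgets, so we need weak correlations. We obtain them by the conditioning method of Barak et al. (2011) and Raghavendra and Tan (2012). Put $\bar c_i=\sum_kc_i^k$. Given $\eta>0$, call $i$ *heavy* if $\bar c_i>\eta$ and *light* otherwise.

**Lemma 4.1.** *Fix $\varepsilon,\eta\in(0,1)$ and suppose $B\ge(1+\varepsilon)\mathrm{OPT}>0$. In polynomial time one can find a state with $\|\Sigma\|_F\le\eta^2B$ and $\Sigma_{ii}=0$ for every heavy $i$.*

### 4.2 Rounding

All resources share the noise level

$$\theta^2=\min\{1/4,\ 6\Psi/q_*^3\}.$$

**Lemma 4.2.** *There are absolute constants $q_0\in(0,1/8]$ and $C_1$ with the following property. Suppose $q_*\le q_0$, $s>0$, $m^2\le6\alpha_ks^2$ and $y\sim N(m,\theta^2s^2)$. Then there is an event $D$ with*

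$$\Pr(D)=8q_k,\qquad\mathbb E[y^2\mathbf 1_D]\le C_1\Psi s^2 .$$

*The event either has the form $\{|y|\le r\}$ or is independent of $y$.*

> **Algorithm 2: perturb, then prune**
>
> 1. Compute a state as in Lemma 4.1.
> 2. Set $\Sigma'=\Sigma+\eta B\operatorname{Diag}(\bar c_i\mathbf 1_{i\text{ light}})$ and $s_i^2=\Sigma'_{ii}$. Sample $y\sim N(m,\theta^2\Sigma')$ and set $w=y$.
> 3. For each $i$ with $s_i>0$, consider the resources $k$ with $z_i\le3\alpha_k/2$. If there are any, take one with the largest $q_k$ and apply Lemma 4.2 to $y_i$. If $D$ occurs, set $w_i$ to $0$ or $2y_i$ with equal probability. Use independent coins for different $i$.

**Theorem 4.3.** *If $q_*\le q_0$, then repeating Algorithm 2 over guesses of $B$ gives $R^*\le\max\{1,4C_1\kappa\Psi\}$.*

## 5 HARDNESS UNDER TWO BUDGETS

### 5.1 Averaging at Many Scales

Following Guruswami et al. (2016) and Briët et al. (2017), we encode Smooth Label Cover in a subspace. This subspace will consist of the flat directions of $M$. In a NO instance its vectors look like Gaussian noise, but the variance may differ from vertex to vertex. A solution could then add noise at a few vertices and pay for the second budget only there.

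To rule this out, we use the fact that a sum of $T$ sufficiently sparse variables is still sparse. Each weight is built from $T$ random vertices and so sees their average variance. A *main* block uses $T=2,4,\dots,2^N$, and a *guard* block uses $T=2^{N+2}$. The next lemma says that either almost all guard weights are noisy or almost all main weights are quiet.

**Lemma 5.1.** *Let $K,\nu,\varepsilon>0$ and $N=\lceil2K/(\varepsilon^2\nu)\rceil$. Let $e\ge0$ be a random variable with $\mathbb Ee\le K$, and let $S_T$ be the average of $T$ independent copies. Then at least one of the following holds:*

$$\text{(A)}\ \ \Pr(S_{2^{N+2}}<\nu/2)\le\varepsilon,\qquad\qquad\text{(B)}\ \ \frac1N\sum_{j=1}^N\Pr(S_{2^j}>2\nu)\le2\varepsilon .$$

### 5.2 The Gap Problem

**Theorem 5.2.** *Fix rationals $\kappa>1$ and $0<q\le q'\le1$, numbers $a,a'\in\{1/2,1/3,\dots\}$, and positive integers $n_1,n_2,n_3$. Put $\ell=1+\ln(q'/q)$. Consider instances of (1) whose weights are divided into main, guard and idle blocks, with sizes in the proportion $n_1^2:n_2^2:n_3^2$. It is NP-hard to distinguish the following cases.*

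- ***YES.*** *Some $w$ with $\Delta(w)\le2$ keeps at most a fraction $a^2$ of the main block, at most a fraction $a'^2$ of the guard block, and none of the idle block.*
- ***NO.*** *Every $w$ that prunes at least a fraction $q$ of the main block has*
$$\Delta(w)\ge2^{-9}\kappa a^2q^3. \tag{5}$$
*If $w$ also prunes at least a fraction $q'$ of the guard block, then*
$$\Delta(w)\ge2^{-15}\kappa a^2\min\{q,\ q'^3/\ell\}. \tag{6}$$

The lower bound of Theorem 2.1 follows by charging one resource to the main block and another to the guard block.

## 6 Conclusions and Discussion

For $\alpha_k\le1/2$, and assuming NP ≠ RP, we have determined the approximability of quadratic pruning up to absolute constants. When at least one budget is tight, a convex warm start followed by FALCON's projection has an optimal loss bound up to a constant. When all budgets are loose, Gaussian perturbation does better. FLOP and NNZ budgets together can be polynomially harder than either one alone.

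The constants are large and have not been optimized. Algorithm 2 is not practical, since the exponent of its running time depends on the parameters. The hard instances use Hessians of high rank and widely differing FLOP costs. It remains open to find the exact constants, the behavior as $\alpha_k\to1$, and the dependence on the ratio between the largest and smallest FLOP cost.

## A Proofs of the Results in Section 3

If $v$ meets the budgets $\alpha$, we return $v$. Otherwise $\min_{v_i\ne0}v_i^2\le\mathrm{OPT}\le\kappa\|v\|^2$, so polynomially many guesses locate OPT within a factor $1+\varepsilon$.

As usual, we describe convex programs as solved exactly and Gaussians as sampled exactly. Working with polynomially many bits changes the ratios by an arbitrarily small amount and does not affect the infimum $R^*$.

### A.1 Proof of Proposition 3.1

An optimal network, with $z$ the indicator of its support, is feasible for (3). Hence $\Gamma(m,z)\le\mathrm{OPT}$. Since $M\preceq\kappa I$, every $w$ satisfies

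$$\Delta(w)\le U(w):=\Delta(m)+2(w-m)^\top M(m-v)+\kappa\|w-m\|^2=U_0+\kappa\|w-y\|^2,$$

where $U_0$ does not depend on $w$.

Let $\pi_i=\Phi_b(z_i)$. Let $\tilde w_i=m_i/\pi_i$ with probability $\pi_i$, and $\tilde w_i=0$ otherwise. Then $\mathbb E\tilde w=m$, and $1/\pi_i-1=(1/z_i-1)/b$ when $z_i>0$. Therefore

$$U_0+\kappa\sum_i(1-\pi_i)y_i^2\le\mathbb EU(\tilde w)=\Delta(m)+\frac\kappa b\sum_im_i^2\Big(\frac1{z_i}-1\Big)\le\max\{1,\kappa/b\}\,\mathrm{OPT}.$$

The function $\Phi_b$ is concave and increasing, so $c^k\cdot\pi\le\Phi_b(\alpha_k)$. Thus $\pi$ is feasible in step 3, and

$$U(w)=U_0+\kappa\sum_{i:\,x_i=0}y_i^2\le U_0+\kappa\sum_i(1-x_i)y_i^2\le U_0+\kappa\sum_i(1-\pi_i)y_i^2 .$$

This proves the loss bound. A vertex has at most $d$ fractional entries, which gives the budget claim. ∎

### A.2 Proof of Corollary 3.2

*Case $\bar\Psi\le1/4$.* Take $b=1/(4\bar\Psi)\ge1$. The odds of $\Phi_b(\alpha_k)$ are

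$$\frac{b\alpha_k}{1-\alpha_k}\le\frac{\alpha_k}{2\bar\Psi}\le\frac{\beta_k}{2q_k},$$

so $\Phi_b(\alpha_k)<\beta_k$. Choose $\eta>0$ with $d\eta\le\beta_k-\Phi_b(\alpha_k)$ for all $k$.

At most $d/\eta$ weights have $\sum_kc_i^k>\eta$. Guess which of them an optimal network keeps, and fix their $z_i$ and $x_i$ to $0$ or $1$ accordingly. The proof above is unchanged, because $\Phi_b$ fixes $0$ and $1$. The fractional entries now cost at most $d\eta$ in each resource, so the budgets $\beta$ are met. The ratio is $\max\{1,4\kappa\bar\Psi\}$.

*Case $\bar\Psi>1/4$.* We use magnitude pruning with partial enumeration, as in Frieze and Clarke (1984). The zero set $Z$ of an optimal network satisfies $\sum_{i\in Z}v_i^2\le\mathrm{OPT}$. If $|Z|\le d$, guess $Z$.

Otherwise, guess the $d$ largest weights in $Z$ and prune them. Forbid pruning any other weight larger in magnitude than the smallest of these. Minimize the pruned sum of squares fractionally under the budgets $\alpha$, and prune the at most $d$ fractional weights of an optimal vertex as well.

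The pruned sum of squares is at most $2\,\mathrm{OPT}$. Leaving the other weights at $v_i$ gives ratio $2\kappa<8\kappa\bar\Psi$. ∎

## B Proofs of the Results in Section 4

### B.1 Proof of Lemma 4.1

Take a rational $h$ that is a sufficiently small constant multiple of $\varepsilon\sqrt{B/(\kappa p)}$, up to a factor of two. Round an optimal network to the nearest point $w^\circ$ of $h\mathbb Z^p$. Zeros remain zero, and

$$\sqrt{\Delta(w^\circ)}\le\sqrt{\mathrm{OPT}}+h\sqrt{\kappa p}\le\sqrt B .$$

Hence $w_i^\circ$ lies in $G_i=h\mathbb Z\cap[v_i-\sqrt B,v_i+\sqrt B]$, a set of size $O(\sqrt{\kappa p}/\varepsilon)$.

Let $\mathcal K_0$ be the set of states, and define

$$\mathcal K_{r+1}=\bigcap_{i=1}^p\operatorname{conv}\bigcup_{t\in G_i}\big\{(m,Y,z)\in\mathcal K_r:\ m_i=t,\ Y_{ii}=t^2\big\}.$$

Each $\mathcal K_r$ is a compact convex subset of $\mathcal K_0$ and contains $(w^\circ,w^\circ w^{\circ\top},\mathbf 1_{w^\circ\ne0})$. Homogenizing each set in the union (Balas, 1979) gives a semidefinite representation of $\mathcal K_r$, of polynomial size for fixed $r$. Solving it for $r=\lceil d/\eta\rceil+2\lceil\eta^{-4}\rceil$ gives a state together with all its nested decompositions.

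Consider the decomposition of a state on coordinate $i$. Let its positive weights be $\lambda_t$, with means $m^t$ and covariances $\Sigma^t$. Then

$$\Sigma=\sum_t\lambda_t\Sigma^t+\sum_t\lambda_t(m^t-m)(m^t-m)^\top. \tag{7}$$

Passing to a component makes $\Sigma_{ii}$ zero, and by (7) it preserves all zero diagonal entries. Do this first for each of the at most $d/\eta$ heavy coordinates.

Row $i$ of each $\Sigma^t$ vanishes. If $\Sigma_{ii}>0$, then (7) and Cauchy–Schwarz give $\sum_t\lambda_t(m_j^t-m_j)^2\ge\Sigma_{ij}^2/\Sigma_{ii}$ for every $j$. Hence

$$\sum_t\lambda_t\operatorname{tr}\Sigma^t\le\operatorname{tr}\Sigma-\sum_j\Sigma_{ij}^2/\Sigma_{ii}.$$

Averaging over $i$ with weights $\Sigma_{ii}$ shows that, for some $i$, the subtracted sum is at least $\|\Sigma\|_F^2/\operatorname{tr}\Sigma$. Also $\operatorname{tr}\Sigma\le\langle M,\Sigma\rangle\le B$.

So while $\|\Sigma\|_F>\eta^2B$, some decomposition lowers the average trace by more than $\eta^4B$. Discard its components of weight below $\eta^4/(2|G_i|)$, whose total weight is at most $\eta^4/2$. Some remaining component lowers the trace by at least $\eta^4B/2$, and we pass to it. This can happen at most $2\eta^{-4}$ times.

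For the heavy coordinates we take the component of largest weight. Thus every weight we divide by is at least inverse-polynomial, and numerical errors stay negligible. ∎

### B.2 Proof of Lemma 4.2

Let $\gamma_0=e^{-13}/\sqrt{2\pi}$, $q_0=\gamma_0/4$ and $C_1=768/\gamma_0^2$. Put $\rho=|m|/(\theta s)$, so that $\rho^2\le6\alpha_k/\theta^2$.

*Case $\rho^2\le\ell_k+11$.* On $[-1,1]$, the density of $y/(\theta s)$ is at least

$$(2\pi)^{-1/2}e^{-(\rho+1)^2/2}\ge(2\pi)^{-1/2}e^{-\rho^2-1}\ge\gamma_0q_k/q_* .$$

With $r_1=4q_*/\gamma_0\le1$, this gives $\Pr(|y|\le r_1\theta s)\ge8q_k$. Choose $r\le r_1\theta s$ so that $D=\{|y|\le r\}$ has probability exactly $8q_k$. Then

$$\mathbb E[y^2\mathbf 1_D]\le8q_kr_1^2\theta^2s^2\le128\gamma_0^{-2}q_*^3\theta^2s^2\le C_1\Psi s^2 .$$

*Case $\rho^2>\ell_k+11$.* Now $\theta^2<6\alpha_k/(\ell_k+11)\le\alpha_k/2\le1/4$. Hence $\theta^2=6\Psi/q_*^3$, and so $\Psi<\alpha_kq_*^3/\ell_k$. By definition $\Psi\ge\alpha_k\min\{q_k,q_*^3/\ell_k\}$, which forces $\Psi\ge\alpha_kq_k$. Let $D$ be an independent event of probability $8q_k$. Then

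$$\mathbb E[y^2\mathbf 1_D]=8q_k(m^2+\theta^2s^2)\le52\,\alpha_kq_ks^2\le C_1\Psi s^2.\qquad∎$$

### B.3 Proof of Theorem 4.3

Fix $\varepsilon\in(0,1)$ and consider a guess with $(1+\varepsilon)\mathrm{OPT}\le B\le(1+\varepsilon)^2\mathrm{OPT}$. Choose $\eta$ with $\kappa d\eta\le\varepsilon$ and $18d\eta/\min_kq_k^2\le\varepsilon/4$.

By (4), $m_i^2(1-z_i)\le z_is_i^2$. If $z_i\le3\alpha_k/2$, then $z_i\le3/4$ and $m_i^2\le6\alpha_ks_i^2$. So Lemma 4.2 applies in step 3. If such an $i$ has $s_i=0$, then $w_i=m_i=0$.

**Loss.** By construction $\mathbb Ew=m$ and $\mathbb E\|w-y\|^2\le C_1\Psi\operatorname{tr}\Sigma'\le C_1\Psi\langle M,\Sigma'\rangle$. Apply the triangle inequality to $w-m=(y-m)+(w-y)$ in the norm $(\mathbb E\,x^\top Mx)^{1/2}$. This gives

$$\mathbb E\Delta(w)\le\Delta(m)+\big(\theta+\sqrt{C_1\kappa\Psi}\big)^2\langle M,\Sigma'\rangle .$$

Since $\theta\le1/2$, the squared factor is at most $R:=\max\{1,4C_1\kappa\Psi\}$. Moreover $\Delta(m)+\langle M,\Sigma'\rangle\le(1+\kappa d\eta)B$. Hence $\mathbb E\Delta(w)\le(1+\varepsilon)^3R\cdot\mathrm{OPT}$. By Markov's inequality, $\Delta(w)\le(1+\varepsilon)^4R\cdot\mathrm{OPT}$ with probability at least $\varepsilon/2$.

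**Budgets.** Let $Z_k=\sum_ic_i^k\mathbf 1_{w_i=0}$. Since $c^k\cdot z\le\alpha_k$, the weights with $z_i\le3\alpha_k/2$ have $c^k$-mass at least $1/3$. Each is pruned with probability at least $4q_k$. Thus $\mathbb EZ_k\ge4q_k/3$.

Heavy weights are deterministic. For distinct light $i,j$ with $c_i^k,c_j^k>0$, the correlation $\rho_{ij}$ of $y_i$ and $y_j$ satisfies

$$|\rho_{ij}|\le\frac{|\Sigma_{ij}|}{\eta B\sqrt{c_i^kc_j^k}} .$$

Gebelein's (1941) inequality states that the correlation between functions of two jointly Gaussian variables is at most, in absolute value, that of the variables. Applied to the conditional pruning probabilities, it gives $\operatorname{Cov}(\mathbf 1_{w_i=0},\mathbf 1_{w_j=0})\le|\rho_{ij}|$. By Cauchy–Schwarz,

$$\operatorname{Var}Z_k\le\eta+\frac1{\eta B}\sum_{i,j}\sqrt{c_i^kc_j^k}\,|\Sigma_{ij}|\le\eta+\frac{\|\Sigma\|_F}{\eta B}\le2\eta .$$

Chebyshev's inequality gives $\Pr(Z_k<q_k)\le18\eta/q_k^2$. So all budgets hold except with probability $\varepsilon/4$.

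One run therefore meets both requirements with probability at least $\varepsilon/4$. Make $O(1/\varepsilon)$ runs for each guess $B$ whose relaxation is feasible, and return the best output that meets the budgets. Letting $\varepsilon\to0$ proves the claim. ∎

## C Proofs of the Results in Section 5

### C.1 Proof of Lemma 5.1

Put $\Lambda_j=\varepsilon\nu2^j$ and $\bar e=\mathbb E\min\{e,\Lambda_N\}$.

Suppose $\bar e\ge\nu$. The average of $2^{N+2}$ copies of $\min\{e,\Lambda_N\}$ has mean $\bar e$ and variance at most $\Lambda_N\bar e/2^{N+2}=\varepsilon\nu\bar e/4$. By Chebyshev's inequality, it falls below $\bar e/2$ with probability at most $\varepsilon$. This gives (A).

Suppose $\bar e<\nu$. For $j\le N$, the average of $2^j$ copies of $\min\{e,\Lambda_j\}$ has mean below $\nu$ and variance at most $\Lambda_j\nu/2^j=\varepsilon\nu^2$. Hence

$$\Pr(S_{2^j}>2\nu)\le\varepsilon+2^j\Pr(e>\Lambda_j).$$

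Summing a geometric series gives $\sum_j2^j\mathbf 1_{e>\Lambda_j}\le2e/(\varepsilon\nu)$. So the last term, averaged over $j$, is at most $2K/(N\varepsilon\nu)\le\varepsilon$. This gives (B). ∎

### C.2 Auxiliary Results

**Smooth Label Cover** (Guruswami et al., 2016; in the form of Briët et al., 2017, Theorem 2.1). An instance consists of a regular graph on a vertex set $\mathcal V$ and a map $\pi_{f,x}:[n]\to[n']$ for each edge $f$ and endpoint $x$. A labeling $L:\mathcal V\to[n]$ satisfies $f=\{x,x'\}$ if $\pi_{f,x}(L(x))=\pi_{f,x'}(L(x'))$.

For all $\zeta,\gamma>0$ there are constants $n,n'$, and a constant $t_0$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish instances in which some labeling satisfies every edge (YES) from those in which every labeling satisfies less than a fraction $\zeta$ (NO). The instances have three further properties:

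- Every map is at most $t_0$-to-one.
- For each vertex $x$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges $f$ at $x$ have $\pi_{f,x}(i)=\pi_{f,x}(i')$.
- Any fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

Let $\Xi$ be the space of families $\xi=(\xi_x)_{x\in\mathcal V}$, with $\xi_x\in\mathbb R^n$, that satisfy

$$\sum_{i\in\pi_{f,x}^{-1}(j)}\xi_x(i)=\sum_{i\in\pi_{f,x'}^{-1}(j)}\xi_{x'}(i)\qquad\text{for all edges }f=\{x,x'\}\text{ and }j\in[n'].$$

The next lemma is the decoding argument of those two papers. We include it for completeness.

**Lemma C.1.** *For all $\delta,J,\tau>0$ there are $\zeta,\gamma$ such that, in a NO instance and for every $\xi\in\Xi$, fewer than a fraction $\delta$ of the vertices have both $\|\xi_x\|_2^2\le J$ and $\|\xi_x\|_\infty\ge\tau$.*

*Proof.* Take $\zeta=(\delta^2/4)(\tau^2/(4J))^2$, and then $\gamma$ with $\gamma(16t_0^2J/\tau^2)^2\le\delta^2/4$. Suppose at least a fraction $\delta$ of the vertices have both properties. For these vertices define

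$$A_x=\{i:|\xi_x(i)|\ge\tau/2\},\qquad A'_x=\{i:|\xi_x(i)|\ge\tau/(4t_0)\}.$$

The sizes of these sets are at most $4J/\tau^2$ and $16t_0^2J/\tau^2$. By the last two properties above, at least a fraction $\delta^2/4$ of the edges join two such vertices and have both maps injective on the sets $A'$.

Take such an edge $\{x,x'\}$ and a label $i$ with $|\xi_x(i)|\ge\tau$. The other labels in its fiber contribute at most $\tau/4$, so the fiber sum has absolute value at least $3\tau/4$. The matching fiber at $x'$ has the same sum. It contains at most one label of $A'_{x'}$, and its other labels contribute at most $\tau/4$. Hence it meets $A_{x'}$.

Choosing labels uniformly from the sets $A_x$ therefore satisfies at least a fraction $\zeta$ of the edges in expectation. This is a contradiction. ∎

**Normal approximation** (Goldstein, 2010). Let $X_i$ be independent and centered, with total variance $\sigma^2>0$. Let $G$ be standard normal and $F$ be 1-Lipschitz. Then

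$$\Big|\mathbb EF\Big(\sum_iX_i\Big)-\mathbb EF(\sigma G)\Big|\le\sigma^{-2}\sum_i\mathbb E|X_i|^3 .$$

The right side is at most $\max_i\|X_i\|_\infty$.

**Small-ball bounds.** The density of $\sigma G$ at $y\ne0$ equals $x\varphi(x)/|y|$, where $x=|y|/\sigma$ and $\varphi$ is the standard normal density. Since $x\varphi(x)\le\frac12e^{-x^2/4}$,

$$\Pr(|a+\sigma G|\le2r)\le\frac{4r}a\exp\Big(-\frac{a^2}{16\sigma^2}\Big)\qquad\text{for }0<r\le a/4. \tag{8}$$

Both sides are zero when $\sigma=0$. The density is also at most $1/(2\sigma)$ everywhere, so

$$\Pr(|a'+\sigma G|\le2r)\le2r/\sigma\qquad\text{for all }r>0. \tag{9}$$

### C.3 Proof of Theorem 5.2

**Parameters.** Put $\varepsilon=q/12$, $K=2\kappa$ and $\nu=a^2/(64\ell)$. Take $N$ from Lemma 5.1 and let $T_*=2^{N+2}$. Define

$$r_1=\frac{aq}{16},\qquad r_2=\frac{q'\sqrt\nu}{16},\qquad r_3=\frac a{16}\min\Big\{1,\frac{q'^2}q\Big\},\qquad r_0=\min\{r_1,r_2,r_3\}.$$

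Apply Lemma C.1 with $J=3T_*K/\varepsilon$, $\delta=\varepsilon/(3T_*)$ and $\tau=\varepsilon r_0\min\{a,a'\}/3$. All these quantities are constants.

**Construction.** The experiment $\mathcal D(a,T)$ draws independent uniform vertices $x_1,\dots,x_T$. It also draws independent bits $\omega_{t,i}$ of mean $a^2/T$, for $t\in[T]$ and $i\in[n]$. Each $\xi\in\Xi$ defines a random variable

$$u_\xi=\frac1a\sum_{t=1}^T\sum_{i=1}^n\xi_{x_t}(i)\Big(\omega_{t,i}-\frac{a^2}T\Big).$$

Conditioned on the vertices, $u_\xi$ is centered with variance

$$\sigma^2=(1-a^2/T)S_T\in[\tfrac34S_T,\,S_T],\qquad S_T=\frac1T\sum_t\|\xi_{x_t}\|_2^2. \tag{10}$$

The three blocks are the following probability spaces.

- The main block draws $j$ uniformly from $[N]$ and runs $\mathcal D(a,2^j)$. Here $v=a$.
- The guard block runs $\mathcal D(a',T_*)$. Here $v=a'$.
- The idle block has a single outcome. Here $v=u_\xi=0$.

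All probabilities have a common denominator $P$ of polynomial size. Repeat outcomes so that the blocks become uniform spaces of sizes $(Pn_1)^2$, $(Pn_2)^2$ and $(Pn_3)^2$. Each point is one weight. We identify a function on a block with its vector of values divided by the square root of the block size. Squared Euclidean norms then equal second moments, and all data remain rational.

Let $\Pi$ be the orthogonal projection onto $\{u_\xi:\xi\in\Xi\}$, and set $M=\kappa I-(\kappa-1)\Pi$. This matrix is computable in polynomial time and satisfies $I\preceq M\preceq\kappa I$.

The instance has FALCON's form. Take $\bar w=v$, and take the rows of $I-\Pi$ and their negatives as the sample gradients. The mean gradient is then zero and the empirical Fisher matrix is $H=(I-\Pi)/p$. The ridge $\mu=1/((\kappa-1)p)$ gives $M=I+H/\mu$.

**YES case.** Let $L$ satisfy all edges, and let $\xi_x$ be the unit vector at $L(x)$. Then $\xi\in\Xi$. By (10), $w=v+u_\xi$ has $\Delta(w)=\|u_\xi\|^2\le2$. On the main block, $w=a^{-1}\sum_t\omega_{t,L(x_t)}$, which is nonzero with probability at most $a^2$. The same holds on the guard block with $a'$, and $w$ vanishes on the idle block.

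**NO case.** Given any $w$, write $\Pi(w-v)=u=u_\xi$. Then

$$\Delta(w)=\|u\|^2+\kappa\|w-v-u\|^2. \tag{11}$$

Let $e=\|\xi_x\|_2^2$ for a uniform vertex $x$. If $\mathbb Ee>K$, then (10) gives $\|u\|^2>\kappa$, and both (5) and (6) hold. So assume $\mathbb Ee\le K$.

Suppose that $w$ vanishes on at least a fraction $\lambda$ of some block, and that $\Pr(|v+u|\le r)\le\lambda/2$ on that block. Then $|w-v-u|>r$ on at least a fraction $\lambda/2$ of it, so (11) gives

$$\Delta(w)\ge\kappa r^2\lambda/2. \tag{12}$$

We next claim that on the main and guard blocks, for every $r\ge r_0$,

$$\Pr(|v+u|\le r)\le\Pr(|v+\sigma G|\le2r)+\varepsilon, \tag{13}$$

where $\sigma$ is the random conditional standard deviation in (10) and $G$ is independent of it.

By Markov's inequality and Lemma C.1, all sampled vertices have $\|\xi_x\|_\infty<\tau$, except with probability at most $T_*(K/J+\delta)=2\varepsilon/3$. Conditioned on such vertices, the summands of $u$ are independent, centered and bounded by $\tau/\min\{a,a'\}$. Apply the normal approximation to a $(1/r)$-Lipschitz function lying between the indicators of $[-r,r]$ and $[-2r,2r]$, shifted by $v$. The error is at most $\varepsilon/3$. This proves (13).

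By (8) and (13), on the main block $\Pr(|v+u|\le r_1)\le q/4+\varepsilon\le q/2$. Now (12) gives (5).

For (6), apply Lemma 5.1 to $e$.

*Case (A).* On the guard block, $\sigma^2\ge\nu/4$ except with probability $\varepsilon$. By (9) and (13),

$$\Pr(|v+u|\le r_2)\le4r_2/\sqrt\nu+2\varepsilon\le q'/2 .$$

So (12) gives $\Delta(w)\ge2^{-9}\kappa\nu q'^3=2^{-15}\kappa a^2q'^3/\ell$.

*Case (B).* On the main block, $\sigma^2\le2\nu$ except with probability $2\varepsilon$. For such $\sigma$, the exponential in (8) is at most $\exp(-2\ell)\le(q/q')^2$. By (8) and (13),

$$\Pr(|v+u|\le r_3)\le\frac{4r_3}a\Big(\frac q{q'}\Big)^2+3\varepsilon\le q/2 .$$

So (12) gives $\Delta(w)\ge2^{-9}\kappa a^2\min\{q,\,q'^4/q\}\ge2^{-9}\kappa a^2\min\{q,\,q'^3\}$.

In both cases (6) holds. ∎

## D Proofs of the Results in Section 2

### D.1 Proof of Theorem 2.1

**Upper bound.** If $q_*\le q_0$, use Theorem 4.3. Otherwise use Corollary 3.2 and (2). The constant $C_0=\max\{4C_1,8/q_0^2\}$ covers both cases.

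**Lower bound.** Let $k$ attain the maximum in $\Psi$, and let $l$ satisfy $q_l=q_*$. Put $\lambda=\min\{1,2\beta_k\}$, so that $\alpha_k/\lambda\le1/2$. Choose $a,a'\in\{1/2,1/3,\dots\}$ with

$$\frac{\alpha_k}{8\lambda}\le a^2\le\frac{\alpha_k}{2\lambda},\qquad a'^2\le\frac{\alpha_l}2 .$$

In particular $a^2\ge\alpha_k/(16\beta_k)$. Apply Theorem 5.2 with $q=q_k/4$ and $q'=q_*/4$.

Make every resource uniform within each block. Start with the following masses on the main, guard and idle blocks:

- $(\lambda,0,1-\lambda)$ for resource $k$;
- $(0,1,0)$ for resource $l$, if $l\ne k$;
- $(0,0,1)$ for every other resource.

The YES solution then uses at most $\alpha_j/2$ of each resource $j$. A network within the budgets $\beta$ prunes at least a fraction $1-\beta_k/\lambda=\min\{q_k,1/2\}\ge2q$ of the main block. If $l\ne k$, it also prunes at least a fraction $q_*=4q'$ of the guard block.

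Perturb the masses by a sufficiently small constant so that all are positive rationals. The YES solution still meets the budgets $\alpha$, and the pruned fractions are still at least $q$ and $q'$. Proportions $n_1^2:n_2^2:n_3^2$ are dense in the simplex, so we may take the masses of resource 1 to be proportional to the block sizes. Resource 1 is then NNZ, and every resource has at most three distinct costs.

In the YES case, $\mathrm{OPT}\le2$. In the NO case, use (5) if $l=k$ and (6) if $l\ne k$. Every network within the budgets $\beta$ then has

$$\Delta(w)\ge2^{-15}\kappa\cdot\frac{\alpha_k}{16\beta_k}\cdot\frac1{64}\min\Big\{q_k,\frac{q_*^3}{\ell_k}\Big\}=2^{-25}\kappa\Psi .$$

The budgets and loss of an output can be checked in polynomial time. An algorithm with ratio below $2^{-26}\kappa\Psi$ would therefore distinguish the two cases with one-sided error, giving NP = RP. So we may take $c_0=2^{-26}$. ∎

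### D.2 Proof of Corollary 2.2

1. For $d=1$ we have $\Psi=(\alpha/\beta)q^3$, where $q=1-\beta$. Suppose $\kappa\alpha\ge1$. If $q\le(2C_0\kappa\alpha)^{-1/3}$, then $\beta\ge1/2$ and $R^*=1$. If $q>(c_0\kappa\alpha)^{-1/3}$, then $R^*>1$.

2. Apply (2) with $q_*\ge1/2$.

3. Write $t_k=\alpha_k/\beta_k\le1$. Then $(\kappa t_kq_k)^3\le\kappa^2\cdot\kappa t_kq_k^3\le\kappa^2R_k^*/c_0$. Together with $\Psi\le\bar\Psi$ and $R_k^*\ge1$, this gives the general bound.

   For the example, take $C_0$ to be an integer. Let $(\alpha_1,\beta_1)=(1/2,1-q)$, with a rational $q$ between $\frac12(C_0\kappa)^{-1/3}$ and $(C_0\kappa)^{-1/3}$. Let $(\alpha_2,\beta_2)=(1/(2C_0\kappa),1/2)$. Each budget alone has $C_0\kappa\Psi\le1$, so $R_1^*=R_2^*=1$. Together they have $\Psi\ge q/8$ by (2), so $R^*=\Omega(\kappa^{2/3})$.

4. Let $k$ and $l$ be as in Appendix D.1. Any pair of budgets containing $k$ and $l$ has the same $\Psi$ as the full system. No pair has a larger one, because $x^3/(1+\ln(x/q))$ is increasing for $x\ge q$. ∎
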